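\documentclass{amsart}
\usepackage{amssymb,mathtools}
\newcommand{\re}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\st}{\mathit{s.t.}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{ass}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{alg}[theorem]{Algorithm}
\numberwithin{equation}{section}

\begin{document}

\title[Rational feasible extensions for BPOPs]
{Rational Feasible Extensions and Unconditional Convergence for Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{90C23, 90C34, 65K05}
\keywords{bilevel optimization, feasible extension, disjunctive decomposition,
exchange method, iteration complexity}

\begin{abstract}
We consider bilevel polynomial optimization with lower-level constraints
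$Ay\ge b(x)$ and a possibly nonconvex lower-level objective. Nie, Ye and Zhong
split such a problem into branches and proved that an exchange method converges
on each branch under three hypotheses: polynomial feasible extensions exist,
they are equicontinuous, and the lower-level value function is continuous.
We give a version of the method that needs none of them. It rests on a closed
formula for inexact rational feasible extensions of bounded degree, valid for
all $A$ and $b$. For bounded problems with $n$ upper-level variables, the method
reaches accuracy $\eps$ in $O(\eps^{-\nu})$ loops for some $\nu<n/2$, without
constraint qualifications or second-order conditions. The threshold $n/2$ is
sharp for this method, and no choice of extensions of bounded degree gives
better than a polynomial rate in general.
\end{abstract}

\maketitle

\section{Introduction}

We study the bilevel polynomial optimization problem (BPOP)
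\begin{equation}\label{bpop}
\left\{\begin{array}{cl}
\min\limits_{x\in\re^n,\,y\in\re^p} & F(x,y)\\
\st & h(x,y)\ge0,\quad y\in S(x),
\end{array}\right.
\end{equation}
in which $S(x)$ consists of the global minimizers of $f(x,\cdot)$ over
\[
Z(x)\coloneqq\{z\in\re^p\mid Az\ge b(x)\}.
\]
The matrix $A=[a_1\ \cdots\ a_m]^T$ is constant, $F,f$ are polynomials, and
$h,b$ are polynomial vectors. No convexity is assumed. Put
\[
\mc U\coloneqq\{(x,y)\mid h(x,y)\ge0,\ y\in Z(x)\},\qquad
\mc F\coloneqq\{(x,y)\in\mc U\mid y\in S(x)\}.
\]
The value function and the gap of the lower level are
\[
v(x)\coloneqq\inf_{z\in Z(x)}f(x,z),\qquad \eta(x,y)\coloneqq f(x,y)-v(x).
\]

\subsection{The feasible extension approach}

Let $\mc K\supseteq\mc F$ be the set of points of $\mc U$ that satisfy the
lower-level Karush--Kuhn--Tucker (KKT) conditions. Let $t=\operatorname{rank}A$,
and let $\mc P$ be the family of sets $J\subseteq[m]$ that label $t$ independent
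rows of $A$. Nie, Ye and Zhong \cite{NYZ} introduced the partial Lagrange
multiplier expressions (PLMEs)
\[
\lambda_J(x,y)\coloneqq(A_JA_J^T)^{-1}A_J\nabla_yf(x,y)\qquad(J\in\mc P).
\]
They showed that $\mc K$ is the union of the sets
\[
\mc K_J\coloneqq\{(x,y)\in\mc U\mid A_J^T\lambda_J=\nabla_yf,\ \
0\le A_Jy-b_J(x)\perp\lambda_J\ge0\}.
\]
Thus \eqref{bpop} reduces to minimizing $F$ over each $\mc K_J\cap\mc F$.

We call $q$ a \emph{feasible extension} on $\mc W\subseteq\mc U$ if
$q(x,y)\in Z(x)$ for all $(x,y)\in\mc W$. It yields the cut
\begin{equation}\label{cut}
f(x,q(x,y))-f(x,y)\ge0,
\end{equation}
which is valid on $\mc W\cap\mc F$. Given $(\hat x,\hat y)\in\mc W$ and
$\hat z\in Z(\hat x)$, we call $q$ \emph{exact} if $q(\hat x,\hat y)=\hat z$.
The algorithm of \cite{NYZ} minimizes $F$ over $\mc K_J$. Whenever the optimizer
$(\hat x,\hat y)$ lies outside $\mc F$, it picks $\hat z\in S(\hat x)$, adds the
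cut of an exact extension, and repeats. By \cite[Theorem~4.6]{NYZ}, an
accumulation point of the iterates minimizes $F$ over $\mc K_J\cap\mc F$
provided that
\begin{itemize}
\item[(H1)] exact polynomial feasible extensions on $\mc K_J$ exist;
\item[(H2)] the chosen extensions are equicontinuous at that point;
\item[(H3)] $v$ is continuous at that point.
\end{itemize}
Finding convenient conditions for (H1) is left open in \cite{NYZ}, and no rate
of convergence is given there.

Exchange methods of this kind go back to Blankenship and Falk \cite{BF} and,
for moving sets $Z(x)$, to Still \cite{Still}. Exact extensions are known for
special sets such as boxes, simplices and ellipsoids \cite{NWYZ,HN}, and when
the KKT set is finite \cite{NTZ}. Rational extensions are already allowed in
\cite{NTZ}. The convergence theorems for generalized semi-infinite programs in
\cite{HN} and in the later paper \cite{HNZ} assume versions of (H1)--(H3).
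The bounding methods of \cite{MLB,DGM} terminate with $\eps$-optimal points
under Slater-type assumptions.

The rates that we know of concern a fixed set $Z$. A packing argument bounds
the number of loops by $O(\eps^{-n})$ \cite{MB}; see also \cite{TJK}. Turan,
J\"aschke and Kannan \cite{TJK} also study rates for cuts that follow the
lower-level optimizer to first order. Seidel and K\"ufer \cite{SK} obtain local
quadratic convergence under regularity conditions.

\subsection{Inexact rational extensions}

Hypothesis (H1) can fail even for $p=1$ and $m=3$. In Example~\ref{ex:kink}, no
differentiable extension is exact, and all polynomial extensions of a given
degree together leave a positive error. We therefore allow extensions that are
both rational and slightly inexact. Starting from a point known to lie in
$Z(x)$, we move toward $\hat z$ along circuits of $A$. A weighted least squares
problem predicts the step lengths. Each step is then damped only by the
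constraints that it can violate, so $Z(x)$ need not have an interior point.

\subsection*{Contributions}

The paper proves the following.
\begin{itemize}
\item For all $A$ and $b$, a closed formula gives rational feasible extensions
with arbitrarily small interpolation error (Theorem~\ref{thm:fe}). Their degree
is bounded independently of that error, and the bound is optimal up to a
constant factor. On bounded branches, (H1) itself holds when the rows active at
$\hat z$ are independent (Proposition~\ref{prop:licq}).

\item With these extensions and a modified lower-level test, the conclusion of
\cite[Theorem~4.6]{NYZ} holds without (H1), (H2) and (H3), on the same branches
and in the same variables (Theorem~\ref{thm:conv}). Nonlinear convex constraints
can be added under Slater's condition (Theorem~\ref{thm:convex}).

\item The sets $\mc K_J$ can be replaced by subsets on which the extensions
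depend on $x$ alone (Theorem~\ref{thm:dcp}). On these, for bounded problems, only
$O(\eps^{-\nu})$ iterates have gap above $\eps$, where $\nu<n/2$ depends on the
problem (Theorem~\ref{thm:rate}). The number $n/2$ cannot be lowered
(Theorem~\ref{thm:lower}).
\end{itemize}

\subsection*{Notation}

We write $u=(x,y)$, $[m]=\{1,\dots,m\}$ and $d_b=\max\{1,\deg b\}$. The
subscript $J$ selects rows, and $A_J^\dagger=A_J^T(A_JA_J^T)^{-1}$. The symbol
$\|\cdot\|$ is the Euclidean or spectral norm, and $B_\rho(u)$ is a closed ball.
The usual conventions for empty sums, products and matrices apply, and
$\inf\emptyset=+\infty$. For basic facts on semialgebraic sets, see \cite{BCR}.

Section~\ref{sc:dcp} refines the decomposition of $\mc K$, and
Section~\ref{sc:fe} constructs the extensions. The algorithm and its convergence
are in Section~\ref{sc:alg}. Section~\ref{sc:rate} bounds the number of loops,
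and Section~\ref{sc:con} concludes.

\section{Anchors and the KKT system}\label{sc:dcp}

Our construction needs one lower-level feasible point to start from.

\begin{defi}
A \emph{branch} is a closed semialgebraic set $\mc W\subseteq\mc U$ together
with a polynomial map $c:\re^{n+p}\to\re^p$, called its \emph{anchor}, such that
\[
s(x,y)\coloneqq Ac(x,y)-b(x)\ge0\quad\text{on }\mc W.
\]
\end{defi}

The choice $c=y$ always works, in particular on $\mc K_J$. For the best rate we
want an anchor that depends on $x$ only. For $J\in\mc P$, put
\[
c_J(x)\coloneqq A_J^\dagger b_J(x),\qquad
\mc K_J^\circ\coloneqq\{(x,y)\in\mc K_J\mid Ac_J(x)\ge b(x)\}.
\]
Then $c_J$ is an anchor on $\mc K_J^\circ$. These smaller sets still cover
$\mc K$, and many of them may be unnecessary.

Let $\mc B$ be the affine hull of $b(\re^n)$, let $n_b=\dim\mc B$, and write
$\vec\delta=(\delta,\delta^2,\dots,\delta^m)$. Let $\mc P^\circ$ consist of the
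$J\in\mc P$ for which some $\beta\in\mc B$ satisfies
\begin{equation}\label{lex}
a_j^TA_J^\dagger(\beta-\vec\delta)_J-\beta_j+\delta^j>0
\quad\text{for all $j\notin J$ and all small $\delta>0$.}
\end{equation}

\begin{theorem}\label{thm:dcp}
We have
\[
\mc K=\bigcup_{J\in\mc P}\mc K_J^\circ=\bigcup_{J\in\mc P^\circ}\mc K_J^\circ.
\]
For fixed $t$ and $n_b$, moreover, $|\mc P^\circ|=O(m^{\lfloor(t+n_b)/2\rfloor})$.
\end{theorem}

\begin{proof}
Both unions lie in $\mc K$. Fix $(x,y)\in\mc K$. For $\delta>0$, consider the
linear program
\[
\min\{\nabla_yf(x,y)^Tz\mid z\in\operatorname{range}A^T,\ Az\ge b(x)-\vec\delta\}.
\]
The projection of $y$ onto $\operatorname{range}A^T$ is feasible, and a KKT
multiplier is dual feasible. Hence some basis $J\in\mc P$ is both primal and dual
feasible. Choose $J$ that has this property along a sequence $\delta\downarrow0$.

For $\beta=b(x)$, the left side of \eqref{lex} is a polynomial in $\delta$ in
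which $\delta^j$ has coefficient $1$. It is nonnegative along the sequence, so it
is positive for all small $\delta>0$. Thus $J\in\mc P^\circ$, and letting
$\delta\to0$ gives $c_J(x)\in Z(x)$. Dual feasibility means that
$\nabla_yf=A_J^T\lambda_J$ and $\lambda_J\ge0$ at $(x,y)$. By the KKT conditions,
$y$ minimizes $\nabla_yf(x,y)^Tz$ over $Z(x)$. Therefore
\[
0\le\lambda_J^T(A_Jy-b_J(x))=\nabla_yf(x,y)^T(y-c_J(x))\le0,
\]
and $(x,y)\in\mc K_J^\circ$.

For the count, fix a sufficiently small $\delta$. Each $J\in\mc P^\circ$ is the
exact active set of a point of the polyhedron
$\{(\beta,z)\in\mc B\times\operatorname{range}A^T\mid Az\ge\beta-\vec\delta\}$.
So distinct $J$ give distinct faces. This polyhedron has dimension at most
$t+n_b$ and at most $m$ facets. Intersect it with a large simplex and apply the
upper bound theorem \cite{McM}: for fixed $d$, a $d$-polytope with $O(m)$ facets
has $O(m^{\lfloor d/2\rfloor})$ faces.
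\end{proof}

For comparison, $|\mc P|=\binom mt$ for generic $A$, while $n_b\le n$ if $b$ is
affine.

\section{Feasible extensions for linear constraints}\label{sc:fe}

Throughout this section $\hat u=(\hat x,\hat y)\in\mc W$ and
$\hat z\in Z(\hat x)$ are given. We write $\hat c=c(\hat u)$ and
$\hat s=s(\hat u)$.

\subsection{Polynomial feasible extensions}

We begin with a sufficient condition for (H1).

\begin{prop}\label{prop:licq}
Suppose that $\mc W$ is bounded and that the rows $a_j$ with
$a_j^T\hat z=b_j(\hat x)$ are linearly independent. Then there is an exact
polynomial feasible extension on $\mc W$.
\end{prop}

\begin{proof}
Take $c=y$. Let $I$ and $E$ be the active sets at $\hat z$ and $\hat y$. Put
$\varrho=\|s-\hat s\|^2$, and choose $R>0$ with $\varrho\le R$ on $\mc W$. By
independence, there is a matrix $\Lambda$ such that, for all $\sigma\in\re^m$,
we have $a_j^T\Lambda\sigma=-\sigma_j$ for $j\in I\setminus E$ and
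$a_j^T\Lambda\sigma=0$ for $j\in I\cap E$. Let
\[
\Delta=(1+C_1\varrho)(\hat z-\hat y)+\Lambda(s-\hat s).
\]
For $j\in E\cap I$ we have $a_j^T\Delta=0$. For $j\in E\setminus I$ we have
$a_j^T(\hat z-\hat y)>0$, so $a_j^T\Delta\ge0$ for all $s$ once $C_1$ is large.
For $j\notin E$, the quadratic $s_j+a_j^T\Delta$ in $s$ is positive at $\hat s$
if $j\notin I$, and is a multiple of $\varrho$ if $j\in I$. In both cases it is
at least $-C_2\varrho$ for some $C_2>0$.

The polynomial $\Pi=\prod_{j\notin E}\big(1-(1-s_j/\hat s_j)^2\big)^2$ equals
$1+O(\varrho)$ and is divisible by each $s_j$ with $j\notin E$. Hence there is
$C_3>0$ such that $\Pi+C_2\varrho\,\Pi/s_j\le1+C_3\varrho$ whenever $\varrho\le R$
and $j\notin E$. Put $\theta=(1-\varrho/R)^L\Pi$ for an integer $L\ge C_3R$.
Since $(1-\varrho/R)^L(1+C_3\varrho)\le1$, on $\mc W$ we get
\[
\theta\ge0,\qquad -\theta a_j^T\Delta\le\theta(s_j+C_2\varrho)\le s_j\quad(j\notin E).
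\]
So $q=y+\theta\Delta$ is a feasible extension, and $q(\hat u)=\hat z$.
\end{proof}

Without independence, the method of \cite{NYZ} can break down in its first loop.

\begin{example}\label{ex:kink}
Minimize $F=x_1^2-(1-x_2)^2$ subject to $x\in[-1,1]\times[0,1]$, $y=0$ and
$y\in S(x)$, where
\[
f(x,y)=y(x_2-y),\qquad Z(x)=\{y\in\re\mid y\ge0,\ y\le1+x_1,\ y\le1-x_1\}.
\]
Here $\mc K_{\{1\}}=\mc K_{\{1\}}^\circ=\mc U$. A point of $\mc U$ lies in $\mc F$
exactly when $x_2\ge1-|x_1|$, so the optimal value is $0$. The minimizer of $F$
over $\mc U$ has $\hat x=(0,0)$, and $S(\hat x)=\{1\}$. An exact extension would
satisfy $q\le1-|x_1|$ with equality at $\hat x$, so it cannot be differentiable.

Inexact polynomial extensions of degree at most $\ell$, where $\ell\ge1$, do not
suffice either. For such a $q$, the trigonometric polynomial
$\Theta(\phi)=q(\sin\phi,x_2,0)$ takes values in $[0,1]$. Bernstein's inequality
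gives $|\Theta''|\le\ell^2$. With $\phi=1/(2\ell^2)$,
\[
\Theta(0)\le\frac{\Theta(\phi)+\Theta(-\phi)}2+\frac{\ell^2\phi^2}2
\le1-\sin\phi+\frac\phi4\le1-\frac1{4\ell^2}.
\]
So $x=(0,1-1/(4\ell^2))$, $y=0$ satisfies all the resulting cuts. The relaxation
values never exceed $-1/(16\ell^4)$.
\end{example}

\subsection{Rational feasible extensions}

A \emph{circuit} of $A$ is a nonzero $g\in\operatorname{range}A^T$ such that $Ag$
has inclusion-minimal support among the nonzero vectors of
$\operatorname{range}A$. We scale it so that the smallest nonzero $|a_j^Tg|$
equals $1$. There are finitely many circuits. By Rockafellar's conformal
decomposition theorem \cite{Rock} (see also \cite{ENV}), we can write
\begin{equation}\label{conf}
\hat z-\hat c=g_0+\sum_{i=1}^r\hat\alpha_ig_i,\qquad
Ag_0=0,\quad \hat\alpha_i>0,\quad r\le t,
\end{equation}
where $g_1,\dots,g_r$ are circuits and each nonzero $a_j^Tg_i$ has the sign of
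$a_j^T(\hat z-\hat c)$. In particular,
\begin{equation}\label{alphabd}
\hat\alpha_i\le\|A(\hat z-\hat c)\|\qquad(i\in[r]).
\end{equation}
The matrix $G=[g_1\ \cdots\ g_r]$ ranges over a finite set determined by $A$.
Define
\begin{gather*}
N_i=\{j\mid a_j^Tg_i<0\},\qquad N=\bigcup_{i=1}^rN_i,\qquad M=[\,-AG\ \ I_m\,],\\
\mu_j=1+\sum_{i=1}^r|a_j^Tg_i|,\qquad K=1+\|G\|\Big(r+\sum_{j=1}^m\mu_j\Big).
\end{gather*}
The matrix $M$ records step lengths and slacks: for $w\in\re^{r+m}$,
\begin{equation}\label{slack}
Mw=s\iff A\Big(c+g_0+\sum_{i=1}^rw_ig_i\Big)-b(x)=(w_{r+1},\dots,w_{r+m}).
\end{equation}
Thus $\hat w\coloneqq(\hat\alpha,\,A\hat z-b(\hat x))\ge0$ satisfies
$M\hat w=\hat s$.

Fix $\tau>0$. Let $D=\operatorname{diag}(\hat w_i+\tau)$ and
$\|\xi\|_*^2=\xi^TD^{-1}\xi$. In the spirit of affine scaling \cite{Dikin}, let
$w$ be the solution of $Mw=s$ that is nearest to $\hat w$ in this norm, and put
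\begin{equation}\label{pred}
\begin{gathered}
w=\hat w+DM^T(MDM^T)^{-1}(s-\hat s),\\
\pi=\tau+\tfrac14\|w-\hat w\|_*^2,\qquad \zeta=c+g_0+\sum_{i=1}^rw_ig_i.
\end{gathered}
\end{equation}
These are polynomials in $u$. The predicted point $\zeta$ may leave $Z(x)$, so we
correct it to
\begin{equation}\label{q}
q\coloneqq c+g_0+\sum_{i=1}^r(w_i+\pi)\,\theta_i\,g_i,\qquad
\theta_i\coloneqq\prod_{j\in N_i}\frac{s_j}{s_j+\mu_j\pi}.
\end{equation}
Note that $q$ depends on $u$ only through $(x,c(u))$. The error bound below is a
rational analogue of the circuit proofs of Hoffman's bound; see \cite{ENV}.

\begin{theorem}\label{thm:fe}
For every branch and every $\tau>0$, the map \eqref{q} has the following
properties.
\begin{enumerate}
\item[(i)] It is a feasible extension on $\mc W$.
\item[(ii)] $\|q-\zeta\|\le K\pi$ on $\mc W$. In particular,
$\|q(\hat u)-\hat z\|\le K\tau$.
\item[(iii)] The polynomial $Q=\prod_{j\in N}(s_j+\mu_j\pi)$ is positive on
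$\mc W$, and $Qq$ is a polynomial vector. If $\deg c\le d_b$, as for $c=y$ and
$c=c_J$, then both have degree at most $2(m+1)d_b$.
\end{enumerate}
\end{theorem}

\begin{proof}
On $\mc W$ we have $s\ge0$ and $\pi>0$, so $Q>0$ and $0\le\theta_i\le1$. For
every $i\in[r+m]$,
\[
w_i+\pi\ge(\hat w_i+\tau)+(w_i-\hat w_i)+\frac{(w_i-\hat w_i)^2}{4(\hat w_i+\tau)}\ge0,
\]
because the middle expression is a square. If $j\in N$, then $a_j^Tg_i\le0$ for
all $i\in[r]$ by conformality. Add $\mu_j\pi$ to both sides of row $j$ of
$Mw=s$, and drop the term $w_{r+j}+\pi\ge0$. This gives
\begin{equation}\label{load}
\sum_{i=1}^r|a_j^Tg_i|(w_i+\pi)\le s_j+\mu_j\pi\qquad(j\in N).
\end{equation}

(i) If $j\notin N$, then $a_j^Tq-b_j(x)\ge s_j\ge0$. If $j\in N$, then
$\theta_i\le s_j/(s_j+\mu_j\pi)$ whenever $a_j^Tg_i\ne0$. By \eqref{load},
\[
a_j^Tq-b_j(x)=s_j-\sum_{i=1}^r|a_j^Tg_i|(w_i+\pi)\theta_i\ge0.
\]

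(ii) We have $1-\theta_i\le\sum_{j\in N_i}\mu_j\pi/(s_j+\mu_j\pi)$, and
$|a_j^Tg_i|\ge1$ for $j\in N_i$. So \eqref{load} gives
\[
\sum_{i=1}^r(w_i+\pi)(1-\theta_i)
\le\sum_{j\in N}\frac{\mu_j\pi}{s_j+\mu_j\pi}\sum_{i:\,j\in N_i}(w_i+\pi)
\le\pi\sum_{j\in N}\mu_j.
\]
Since $q-\zeta=\sum_{i=1}^r[\pi-(w_i+\pi)(1-\theta_i)]g_i$, the bound follows.
At $\hat u$ we have $\zeta=\hat z$ and $\pi=\tau$.

(iii) The degrees of $s$ and $w$ are at most $d_b$, and that of $\pi$ is at most
$2d_b$. Hence $Q$ and each $Q\theta_i$ have degree at most $2md_b$.
\end{proof}

For Example~\ref{ex:kink} with the anchor $c_{\{1\}}=0$, the formula reads
\[
q=\frac{(1+\pi)(1-x_1^2)}{(1+2\pi)^2-x_1^2},\qquad \pi=\tau+\frac{x_1^2}{2\tau}.
\]

The order $md_b$ in (iii) is necessary. Take $\mc W=[0,1]^{m-1}\times\{0\}$ and
$Z(x)=\{y\mid0\le y\le x_j^{d_b}\ (j\in[m-1])\}$. If a rational feasible
extension has a positive denominator on $\mc W$, then its numerator at $y=0$ is
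$O(x_j^{d_b})$ for each $j$, and so is divisible by $\prod_jx_j^{d_b}$. Unless the
extension vanishes on $\mc W$, its degree is at least $(m-1)d_b$.

\section{The algorithm}\label{sc:alg}

Fix a branch $(\mc W,c)$. Its branch problem is
\begin{equation}\label{branch}
\vartheta^*\coloneqq\inf\{F(u)\mid u\in\mc W\cap\mc F\}.
\end{equation}

\begin{alg}\label{alg}
For $k=0,1,2,\dots$, do the following.
\begin{enumerate}
\item[1.] Solve
\begin{equation}\label{relax}
\left\{\begin{array}{rl}
\vartheta_k\coloneqq\min & F(u)\\
\st & u\in\mc W,\quad f(x,q^{(i)}(u))\ge f(u)\ \ (0\le i<k).
\end{array}\right.
\end{equation}
If it is infeasible, stop and report that \eqref{branch} is infeasible.
Otherwise let $u^{(k)}=(x^{(k)},y^{(k)})$ be an optimizer.

\item[2.] Find an optimizer $(\gamma_k,z^{(k)})$ of
\begin{equation}\label{test}
\left\{\begin{array}{cl}
\max\limits_{\gamma,\,z} & \gamma\\
\st & z\in Z(x^{(k)}),\quad f(x^{(k)},z)+\gamma\le f(u^{(k)}),\\
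& \gamma(1+\|z\|^2)\le1.
\end{array}\right.
\end{equation}
If $\gamma_k=0$, stop and return $u^{(k)}$.

\item[3.] Take a decomposition \eqref{conf} for $\hat u=u^{(k)}$ and
$\hat z=z^{(k)}$, and let $K_k$ be its constant $K$. Let $L_k$ be one plus the
sum of the absolute values of the nonconstant coefficients of
$\Delta\mapsto f(x^{(k)},z^{(k)}+\Delta)$. Let $q^{(k)}$ be the map \eqref{q} with
\[
\tau=\tau_k\coloneqq\gamma_k/(4K_kL_k).
\]
\end{enumerate}
\end{alg}

Multiplying a cut by $Q^{\deg f}$ turns it into an equivalent polynomial
inequality whose degree is bounded independently of $k$. So for $\mc W=\mc K_J$
or $\mc K_J^\circ$, both subproblems are polynomial optimization problems. As in
\cite{NYZ}, we take them to be solved globally. Step~1 presupposes that
\eqref{relax} attains its minimum when it is feasible. This is automatic if $F$
has bounded sublevel sets on $\mc W$.

Problem \eqref{test} always has an optimizer. Indeed, $(0,y^{(k)})$ is feasible,
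and for each $\gamma'>0$ the feasible points with $\gamma\ge\gamma'$ form a
compact set. We have $0\le\gamma_k\le1$, and $\gamma_k=0$ exactly when
$y^{(k)}\in S(x^{(k)})$. The last constraint in \eqref{test} is what allows us to
drop (H3).

The value of $f(x^{(k)},\cdot)$ changes by at most $L_k\|\Delta\|$ under a step
$\Delta$ from $z^{(k)}$ with $\|\Delta\|\le1$. Hence Theorem~\ref{thm:fe}(ii) gives
\begin{equation}\label{deep}
f(x^{(k)},q^{(k)}(u^{(k)}))\le f(u^{(k)})-\tfrac34\gamma_k.
\end{equation}

\subsection{Convergence property}

We first bound the number of deep cuts in a compact set.

\begin{lemma}\label{lem:pack}
Let $V\subseteq\mc W$ be compact and let $\gamma>0$. The number of $k$ with
$u^{(k)}\in V$ and $\gamma_k\ge\gamma$ is bounded, uniformly over all runs of
Algorithm~\ref{alg}.
\end{lemma}

\begin{proof}
For such $k$ we have $\|z^{(k)}\|\le\gamma^{-1/2}$. So $K_k$ and $L_k$ are
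bounded, and $\tau_k$ stays in a compact subset of $(0,1]$. By \eqref{conf} and
\eqref{alphabd}, the data $g_0,\hat w$ of $q^{(k)}$ are bounded too. For each of
the finitely many $G$, formula \eqref{q} with $\hat s=M\hat w$ is jointly
continuous in $u\in\mc W$, $g_0$, $\hat w\ge0$ and $\tau>0$. The functions
$\phi_k(u)=f(x,q^{(k)}(u))-f(u)$ therefore have a common modulus of continuity on
$V$, independent of the run.

If $k<l$ are two such indices, then $\phi_k(u^{(k)})\le-3\gamma/4$ by
\eqref{deep}, while $\phi_k(u^{(l)})\ge0$ by \eqref{relax}. So these iterates are
uniformly separated in the compact set $V$.
\end{proof}

The next theorem does not even require $S(x)$ to be nonempty.

\begin{theorem}\label{thm:conv}
For every BPOP \eqref{bpop} and every branch, the following hold.
\begin{enumerate}
\item[(i)] If Algorithm~\ref{alg} stops, then it either returns a global
optimizer of \eqref{branch} or correctly reports infeasibility.
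\item[(ii)] If it generates an infinite sequence $u^{(k)}$, then every
accumulation point is a global optimizer of \eqref{branch}.
\item[(iii)] If $F$ has bounded sublevel sets on $\mc W$, then the algorithm
stops or $\vartheta_k\uparrow\vartheta^*$. If $\mc W$ is bounded and
\eqref{branch} is infeasible, then it stops.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:fe}(i), all cuts are valid on $\mc W\cap\mc F$. So
$\vartheta_k$ is nondecreasing and $\vartheta_k\le\vartheta^*$. This proves (i).

(ii) An accumulation point $\bar u=(\bar x,\bar y)$ lies in $\mc W$ and satisfies
$F(\bar u)\le\vartheta^*$. It remains to show that $\bar y\in S(\bar x)$.
Otherwise some $\bar z\in Z(\bar x)$ has $f(\bar x,\bar z)<f(\bar u)$.
Theorem~\ref{thm:fe} with small $\tau$ gives a continuous feasible extension
$\bar q$ with $f(\bar x,\bar q(\bar u))<f(\bar u)$. Hence there are $\gamma>0$ and
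a compact neighborhood $V$ of $\bar u$ in $\mc W$ such that
\[
f(x,\bar q(u))+\gamma\le f(u),\qquad\gamma(1+\|\bar q(u)\|^2)\le1\qquad(u\in V).
\]
Thus $\gamma_k\ge\gamma$ whenever $u^{(k)}\in V$. By Lemma~\ref{lem:pack} this
happens only finitely often, a contradiction.

(iii) Suppose that the algorithm does not stop. If $\vartheta_k\to+\infty$, then
$\vartheta^*=+\infty$. Otherwise the iterates have an accumulation point
$\bar u$, and (ii) gives $\lim\vartheta_k=F(\bar u)=\vartheta^*$. For bounded
$\mc W$ only the second case can occur, so \eqref{branch} is then feasible.
\end{proof}

For $\mc W=\mc K_J$ and $c=y$, part (ii) is the conclusion of
\cite[Theorem~4.6]{NYZ}. By Theorem~\ref{thm:dcp}, the optimal value of
\eqref{bpop} is also the least $\vartheta^*$ over the branches $\mc K_J^\circ$
with $J\in\mc P^\circ$.

Part (iii) also characterizes local optimality. A point $\bar u\in\mc F$ is a
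local optimizer if and only if, for some $\rho>0$, the final or limiting value of
$\vartheta_k$ on every $\mc K_J^\circ\cap B_\rho(\bar u)$ is at least
$F(\bar u)$. The sufficient test of \cite[Theorem~3.5]{NYZ} uses only the
relaxations without cuts.

\subsection{Convex lower-level constraints}

In this subsection only, let
\[
Z(x)=\{z\mid Az\ge b(x),\ \psi_l(x,z)\ge0\ (l\in[m'])\},
\]
where each $\psi_l$ is a polynomial that is concave in $z$. This includes linear
constraints whose coefficients depend on $x$. We require the anchor to satisfy
\begin{equation}\label{slater}
s\ge0,\qquad\sigma_l\coloneqq\psi_l(x,c)>0\quad(l\in[m'])\qquad\text{on }\mc W.
\end{equation}
Such an anchor exists if $\mc W$ is compact and, for each $(x,y)\in\mc W$, some
point satisfies all constraints of $Z(x)$ strictly. Indeed, a partition of unity
gives a continuous strictly feasible selection, and any close polynomial
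approximation of it is still strictly feasible.

Let $q$ be the map \eqref{q} for the linear constraints, and put
\[
\tilde\pi_l=\tau+\frac{(\psi_l(x,q)-\psi_l(\hat x,\hat z))^2}{4\tau},\qquad
\theta=\prod_{l=1}^{m'}\frac{\sigma_l}{\sigma_l+\tilde\pi_l},\qquad
\tilde q=c+\theta(q-c).
\]

\begin{theorem}\label{thm:convex}
Assume \eqref{slater}. In Step~3, take $q^{(k)}=\tilde q$ with the largest
$\tau_k\in\{1,\frac12,\frac14,\dots\}$ for which \eqref{deep} holds. Then this
step is well defined, and Theorem~\ref{thm:conv} remains true.
\end{theorem}

\begin{proof}
The point $\tilde q$ satisfies the linear constraints because $c$ and $q$ do. We
have $\tilde\pi_l\ge|\psi_l(x,q)-\psi_l(\hat x,\hat z)|\ge-\psi_l(x,q)$. By
concavity,
\[
\psi_l(x,\tilde q)\ge(1-\theta)\sigma_l-\theta\tilde\pi_l\ge0.
\]
So $\tilde q$ is a feasible extension. At $\hat u$, Theorem~\ref{thm:fe}(ii) gives
$\tilde\pi_l=O(\tau)$, hence $\|\tilde q(\hat u)-\hat z\|=O(\tau)$ for
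$\tau\le1$. This is uniform for $\hat u$ in a compact subset of $\mc W$ and
bounded $\hat z$. Thus $\tau_k$ exists, and it is bounded away from zero for the
indices in Lemma~\ref{lem:pack}. Finally, $\tilde q$ is jointly continuous in $u$
and its data. The proofs of Lemma~\ref{lem:pack} and Theorem~\ref{thm:conv} use
no other properties.
\end{proof}

\section{Iteration complexity}\label{sc:rate}

We return to the constraints $Ay\ge b(x)$. Put $\eta_k=\eta(u^{(k)})$, and let
$T(\eps)$ be the number of loops with $\eta_k>\eps$. Every other iterate
satisfies $F(u^{(k)})\le\vartheta^*$ and solves the lower level to accuracy $\eps$.

\begin{ass}\label{ass}
The set $\mc W$ is a compact subset of $\mc K$, and there is $R$ such that
$\emptyset\ne S(x)\subseteq B_R(0)$ for all $(x,y)\in\mc W$.
\end{ass}

The second condition follows from the first if the polyhedra $Z(x)$ are bounded,
since their vertices are among the points $c_J(x)$. Let
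\[
\Xi\coloneqq\{(x,c(x,y))\mid(x,y)\in\mc W\},\qquad d\coloneqq\max\{1,\dim\Xi\}.
\]
For the branches $(\mc K_J^\circ,c_J)$ we have $d\le n$. For $(\mc K_J,y)$ we
have $\Xi=\mc K_J$. Below, $C$ denotes positive constants that depend only on the
problem and the branch.

\begin{theorem}\label{thm:rate}
Under Assumption~\ref{ass}, there is $\nu\in(0,d/2)$ such that every run of
Algorithm~\ref{alg} satisfies
\[
T(\eps)\le C\eps^{-\nu}\qquad(0<\eps\le1).
\]
If \eqref{branch} is feasible, then there is $\chi>0$ with
$\vartheta^*-F\le C\eta^\chi$ on $\mc W$. For every such $\chi$,
\[
\vartheta^*-\vartheta_k=O(k^{-\chi/\nu}).
\]
\end{theorem}

\subsection{Proof of the upper bound}

We use two known results.
\begin{itemize}
\item \emph{The Yomdin--Gromov lemma} (see \cite{PW,BN}). A bounded
semialgebraic set of dimension at most $d$ is the union of the images of finitely
many semialgebraic $C^2$ maps on $(0,1)^d$ with bounded first and second
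derivatives.
\item \emph{The Remez inequality} \cite{BG}. If $P\ne0$ is a polynomial of degree
at most $\ell$, where $\ell\ge1$, and $\Omega\subset\re^d$ is a cube, then
\begin{equation}\label{remez}
\operatorname{vol}\{\omega\in\Omega\mid|P(\omega)|\le\eps\max_\Omega|P|\}
\le4d\,\eps^{1/\ell}\operatorname{vol}\Omega.
\end{equation}
\end{itemize}

For each of the finitely many matrices $M$ and each column basis $B$ of $M$, let
$w^B(s)$ be the solution of $Mw=s$ supported on $B$. Its entries are linear forms
in $s=Ac-b(x)$. Partition $\Xi$ by the signs of all these forms. On each part,
apply the Yomdin--Gromov lemma to the graph of the bounded semialgebraic map
\[
(x,c)\mapsto\Big(v(x),\ \big(|w_i^B(s)|^{1/2}\big)_{M,B,i}\Big).
\]
We get finitely many semialgebraic \emph{charts}
$\omega\mapsto(x(\omega),c(\omega))\in\Xi$, defined on $(0,1)^d$, that cover
$\Xi$. On each chart, every $w_i^B(s)$ has constant sign. The functions $x$, $c$,
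$v(x)$ and $|w_i^B(s)|^{1/2}$ are $C^2$ in $\omega$ with bounded first and second
derivatives.

In these coordinates a cut is accurate to $O(\tau)$ on a ball of radius
$\sqrt\tau$.

\begin{lemma}\label{lem:acc}
Let $q$ be the map \eqref{q} for $\hat z\in S(\hat x)$ and $\tau\le1$. Suppose
that $(\hat x,\hat c)$ and $(x,c(u))$, with $u\in\mc W$, have parameters
$\hat\omega$ and $\omega$ in one chart, and that
$\rho\coloneqq\|\omega-\hat\omega\|\le\sqrt\tau$. Then
\[
f(x,q(u))-v(x)\le K\tau\|\nabla_yf(\hat x,\hat z)\|+C(\rho\sqrt\tau+\tau^2).
\]
\end{lemma}

\begin{proof}
By Assumption~\ref{ass} and \eqref{alphabd}, the norms of $\hat z$ and $\hat w$
are at most $C$, and $K\le C$.

\emph{Step 1: a comparison point.} We use a standard device of parametric linear
programming \cite{WW}. Since $\hat w\ge0$ and $M\hat w=\hat s$, we can write
\[
\hat w=\sum_B\beta_Bw^B(\hat s)+w^0.
\]
Here the $\beta_B$ are convex weights, the sum is over bases with
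$w^B(\hat s)\ge0$, and $w^0\ge0$ satisfies $Mw^0=0$. On the whole chart, define
\[
\tilde w=\sum_B\beta_Bw^B(s)+w^0,\qquad\tilde z=c+g_0+\sum_{i=1}^r\tilde w_ig_i.
\]
Signs are constant on the chart, so $\tilde w\ge0$. Also $M\tilde w=s$, so
$\tilde z\in Z(x)$ by \eqref{slack}. The map $\tilde z$ equals $\hat z$ at
$\hat\omega$, and its first two derivatives are bounded by $C$. Thus
$f(x,\tilde z)-v(x)$ is a nonnegative $C^2$ function on the open cube, with Hessian
bounded by $C$. It vanishes at $\hat\omega$, and hence so does its gradient.
Therefore
\begin{equation}\label{cmp}
f(x,\tilde z)-v(x)\le C\rho^2.
\end{equation}

\emph{Step 2: the weighted distance.} For the bases in the sum, $w_i^B(s)^{1/2}$
is Lipschitz in $\omega$. Since $\rho\le\sqrt\tau$,
\[
|w_i^B(s)-w_i^B(\hat s)|\le C\rho\big(w_i^B(\hat s)^{1/2}+\rho\big)
\le C\rho\big(w_i^B(\hat s)+\tau\big)^{1/2}.
\]
Average over $B$, and use the concavity of the square root and $w^0\ge0$. This
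gives $|\tilde w_i-\hat w_i|\le C\rho(\hat w_i+\tau)^{1/2}$, so
$\|\tilde w-\hat w\|_*\le C\rho$. The vector $w$ in \eqref{pred} is the nearest
solution of $Mw=s$, so $\|w-\hat w\|_*\le C\rho$ as well. Hence
\begin{equation}\label{small}
\pi\le\tau+C\rho^2,\qquad|w_i-\hat w_i|\le C\rho(\hat w_i+\tau)^{1/2}.
\end{equation}

\emph{Step 3: the first-order term.} By \eqref{small} and
Theorem~\ref{thm:fe}(ii), both $(x,q)$ and $(x,\tilde z)$ lie within
$C(\rho+\tau)$ of $(\hat x,\hat z)$. With $\hat g=\nabla_yf(\hat x,\hat z)$, the
mean value theorem gives
\[
f(x,q)-f(x,\tilde z)\le\hat g^T(q-\zeta)+\hat g^T(\zeta-\tilde z)+C(\rho^2+\tau^2).
\]
The first term is at most $K\pi\|\hat g\|\le K\tau\|\hat g\|+C\rho^2$.

Since $\hat z\in S(\hat x)$, there is $\lambda\ge0$ with $\hat g=A^T\lambda$ and
$\lambda_j\hat w_{r+j}=0$ for all $j$. By Carath\'eodory's theorem we may take
$\lambda$ supported on some $J\in\mc P$. It is then given by the PLME
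$\lambda_J(\hat x,\hat z)$, so $\|\lambda\|\le C$. By \eqref{slack},
$\tilde w\ge0$ and \eqref{small},
\[
\hat g^T(\zeta-\tilde z)=\sum_{j=1}^m\lambda_j(w_{r+j}-\tilde w_{r+j})
\le\sum_{j:\,\hat w_{r+j}=0}\lambda_jw_{r+j}\le C\rho\sqrt\tau.
\]
Add \eqref{cmp} and use $\rho^2\le\rho\sqrt\tau$ to finish the proof.
\end{proof}

This lemma alone gives the exponent $d/2$. The KKT constraints give the strict
improvement, because they confine small positive gaps to a thin set.

\begin{lemma}\label{lem:thin}
For each chart there is a polynomial $P\ne0$ such that
$|P(\omega)|\le\eta(x(\omega),y)$ whenever $(x(\omega),y)\in\mc K\setminus\mc F$.
\end{lemma}

\begin{proof}
Fix $x$. A KKT point with active set $I$ is a critical point of $f(x,\cdot)$ on
the affine space $A_Iy=b_I(x)$. A polynomial has finitely many critical values,
so $\eta(x,\cdot)$ takes finitely many values at KKT points. Let $\Gamma(\omega)$
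be the minimum of $1$ and of the numbers $\eta(x(\omega),y)$ with
$(x(\omega),y)\in\mc K\setminus\mc F$. Then $\Gamma$ is semialgebraic and
$0<\Gamma\le1$.

The graph of $\Gamma$ has dimension $d$, so $\sum_iP_i(\omega)\Gamma(\omega)^i=0$
on $(0,1)^d$ for some polynomials $P_i$, not all zero. After dividing by a power
of $\Gamma$, we may assume $P_0\ne0$. Then
$|P_0|\le\Gamma\sum_{i\ge1}|P_i|\le C\Gamma$, and $P=P_0/C$ works.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Assign a chart and a parameter $\omega_k$ to each point $(x^{(k)},c(u^{(k)}))$.
By \eqref{test} and Assumption~\ref{ass},
\begin{equation}\label{gameta}
\min\{\eta_k,(1+R^2)^{-1}\}\le\gamma_k\le\eta_k.
\end{equation}
Let $0<\eps\le\eps_0$, where $\eps_0\le\frac12(1+R^2)^{-1}$ is fixed below.
Consider the loops with $\eta_k\in(\eps,2\eps]$ that are assigned to one chart.
For them $\gamma_k=\eta_k$, and so $z^{(k)}\in S(x^{(k)})$. Thus $K_kL_k\le C$,
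and there is a constant $\delta_0\in(0,1]$ such that
\[
\delta_0^2\eps\le\tau_k\le\eps,\qquad
K_k\tau_k\|\nabla_yf(x^{(k)},z^{(k)})\|\le\gamma_k/4\le\eps/2.
\]
Suppose that two such loops $k<l$ have $\|\omega_k-\omega_l\|\le\delta\sqrt\eps$,
where $0<\delta\le\delta_0$. Since $u^{(l)}$ satisfies the $k$th cut,
Lemma~\ref{lem:acc} gives
\[
\eps<\eta_l\le f(x^{(l)},q^{(k)}(u^{(l)}))-v(x^{(l)})
\le\eps/2+C(\delta+\eps_0)\eps.
\]
Fix $\delta$ and $\eps_0$ so small that this is impossible. Then the balls of
radius $\delta\sqrt\eps/2$ around these parameters are disjoint.

By Lemma~\ref{lem:thin}, $|P|\le2\eps$ at the centers. The balls therefore lie in
the set $\{\omega\in[-1,2]^d\mid|P(\omega)|\le C\sqrt\eps\}$. Let $\ell\ge2$ bound
the degrees of the polynomials $P$ of all charts. By \eqref{remez}, this set has
volume at most $C\eps^{1/(2\ell)}$. Comparing volumes and summing over the charts,
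we obtain
\[
\#\{k\mid\eps<\eta_k\le2\eps\}\le C\eps^{-\nu},\qquad
\nu\coloneqq\frac d2-\frac1{2\ell}>0.
\]
By \eqref{gameta} and Lemma~\ref{lem:pack}, at most $C$ loops have
$\eta_k>\eps_0$. Summing over dyadic ranges gives $T(\eps)\le C\eps^{-\nu}$. In
particular, $\min_{i\le k}\eta_i=O(k^{-1/\nu})$.

On $\mc W$, the function $v(x)$ is upper semicontinuous by Theorem~\ref{thm:fe}.
It is lower semicontinuous because $Z$ has a closed graph and the sets $S(x)$ are
nonempty and uniformly bounded. So $\eta$ is continuous and semialgebraic on
$\mc W$. If \eqref{branch} is feasible, then $\max\{\vartheta^*-F,0\}$ vanishes
wherever $\eta$ does. The \L ojasiewicz inequality \cite[Corollary~2.6.7]{BCR}
then provides $\chi$. Finally, for all $i\le k$,
\[
\vartheta^*-\vartheta_k\le\vartheta^*-F(u^{(i)})\le C\eta_i^\chi.\qedhere
\]
\end{proof}

\subsection{Lower bounds}

For an integer $\kappa\ge1$, let $y=(y_0,\dots,y_n)$ and consider
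\begin{equation}\label{hard}
\left\{\begin{array}{cl}
\min & -x_n^\kappa\\
\st & x\in[0,1]^n,\quad y=0,\quad y\in S(x),
\end{array}\right.
\end{equation}
where the lower level is given by
\[
f(x,y)=y_0^2\Big(\sum_{i=1}^n(y_i^2-x_i)^2-x_n^\kappa\Big),\qquad Z(x)=[0,1]^{n+1}.
\]
Let $J$ label the constraints $y\ge0$. Then
$\mc W\coloneqq\mc K_J=\mc K_J^\circ=\mc U$ satisfies Assumption~\ref{ass} with
$d=n$. On $\mc W$ we have $\eta=x_n^\kappa=-F$, so $\vartheta^*=0$ and
$\eta_k=-\vartheta_k$. Both anchors $y$ and $c_J$ vanish on $\mc W$, and $s$ is
constant there. Hence all extensions \eqref{q} are constant on $\mc W$.

\begin{theorem}\label{thm:lower}
Let $0<\eps\le\frac12$. Suppose that the cuts of $k$ feasible extensions on
$\mc W$ give a relaxation of \eqref{hard} with value at least $-\eps$.
\begin{enumerate}
\item[(i)] If the extensions are constant, then $k\ge\eps^{-n/2+1/\kappa}/C$.
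In particular, every run of Algorithm~\ref{alg} has
$T(\eps)\ge\eps^{-n/2+1/\kappa}/C$.
\item[(ii)] Let $n\ge2$. Suppose that the entries of the extensions are ratios of
polynomials of degree at most $\ell$, with denominators that do not vanish on
$\mc W$. Then $k\ge\eps^{-1/(4\ell+2)}/C_\ell$, where $C_\ell$ depends only on
$\ell$.
\end{enumerate}
\end{theorem}

\begin{proof}
Every point of $\mc W$ with $x_n^\kappa>\eps$ must violate a cut. If
$x_n^\kappa\le2\eps$ and the cut of $q$ is violated, then
\begin{equation}\label{near}
\sum_{i=1}^n(q_i^2-x_i)^2<2\eps.
\end{equation}

(i) The slab $\eps<x_n^\kappa\le2\eps$ in $[0,1]^n$ has volume
$(2^{1/\kappa}-1)\eps^{1/\kappa}$. By \eqref{near}, it is covered by $k$ balls of
radius $\sqrt{2\eps}$, which gives the bound. In Algorithm~\ref{alg}, the first
loop with $\eta_k\le\eps$ has $k=T(\eps)$ cuts.

(ii) Restrict to the segment $x=(\xi,0,\dots,0,(2\eps)^{1/\kappa})$,
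$\xi\in[0,1]$, with $y=0$. There write $q_1=P(\xi)/Q(\xi)$ with
$\max_{[0,1]}|Q|=1$. Since $0\le q_1\le1$, we have $\max_{[0,1]}|P|\le1$. The
pairs $(P,Q)$ of degree at most $\ell$ with these two properties form a compact
set. For each pair, $P^2-\xi Q^2$ is a nonzero polynomial, by the parity of
degrees. So its maximum modulus on $[0,1]$ has a positive lower bound that
depends only on $\ell$.

By \eqref{near}, the cut removes only points with
$|P^2-\xi Q^2|<\sqrt{2\eps}$. By \eqref{remez}, these have total length at most
$C_\ell\,\eps^{1/(4\ell+2)}$. The $k$ cuts must remove the whole segment.
\end{proof}

Since $\kappa$ is arbitrary, part (i) shows that $d/2$ cannot be replaced by a
smaller number in Theorem~\ref{thm:rate}. By part (ii), no method that adds a
bounded number of cuts \eqref{cut} of bounded degree per loop terminates
finitely, or converges geometrically, on all BPOPs.

\section{Conclusions}\label{sc:con}

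For lower-level constraints $Ay\ge b(x)$, formula \eqref{q} always supplies a
usable feasible extension. With it, the disjunctive method converges without
hypotheses on the extensions or on the value function. On bounded problems it
needs $O(\eps^{-\nu})$ loops for some $\nu<n/2$, and this threshold is sharp.

Our bounds count loops. They do not account for the cost of the polynomial
subproblems, whose degree grows linearly with $m$, and we have not tested the
method numerically. The constants in Theorem~\ref{thm:rate} are not explicit. We
leave open the best exponent attainable with extensions of a prescribed higher
degree, and the rate for nonlinear convex constraints.

\end{document}
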